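# VARYING COEFFICIENT MODELS WHEN VISITS ARE NEVER CLOSE: MINIMAX RATES OF MEASUREMENT ERROR CORRECTION FOR ANALYTIC TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariance-based estimators for varying coefficient models remove measurement error by using pairs of nearly simultaneous visits. Studies with scheduled visits may have no such pairs. We determine what can then be learned from a bounded number of non-informative visits per subject. If the pairs of visit times fill an open set but keep a minimum gap, the coefficient functions are identified over a Denjoy–Carleman smoothness class if and only if the class is quasi-analytic. For trajectories analytic in an ellipse and errors with an unknown constant covariance, we find the exact minimax exponent for every visit design satisfying a Bernstein–Markov condition. The rate is $n^{-\kappa/2+o(1)}$, where $\kappa$ is the supremum, over the complex diagonal, of an extremal function of the set of observable pairs. For polygonal designs the bounds agree up to logarithmic factors. If, in addition, the observable pairs are determined by their lag, $\kappa$ is a hitting probability of planar Brownian motion. The rate is attained without knowledge of the ellipse or the design. We also find the exact exponents for time-varying error covariances and for prediction of response trajectories.

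**Key words and phrases:** Analytic continuation, functional data analysis, harmonic measure, measurement error, minimax rate, sparse design.

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani (1993); Hoover et al. (1998)) describe how the relation between a response and its predictors changes with time. When longitudinal predictors are measured with error, local regression is biased. Şentürk and Nguyen (2011), building on Şentürk and Müller (2010), removed the bias by expressing the coefficient functions through the diagonals of auto- and cross-covariance surfaces. As in Yao, Müller, and Wang (2005), the error-free diagonal is recovered by smoothing products of measurements from different visits of one subject.

This device needs subjects who are seen twice within an arbitrarily short time. The usual theory supplies them by drawing visit times independently; see, for example, Li and Hsing (2010) and Zhang and Wang (2016). Study protocols often do the opposite. In the calcium absorption study that motivated Şentürk and Nguyen, a subject's visits are about five years apart. The pooled ages cover the whole range, but such a schedule leaves a band around the diagonal empty, however large the cohort. Can measurement error still be corrected, and how accurately?

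The closest work concerns covariances that are known on part of their domain. Descary and Panaretos (2019a) showed that an analytic covariance is identified from its values off a diagonal band. Chakraborty and Panaretos (2017) used this to obtain root-$n$ errors-in-variables estimators for analytic covariates of finite rank on dense grids. The opposite pattern, in which only short lags are seen, was studied by Descary and Panaretos (2019b), Delaigle et al. (2021), and Lin, Wang, and Zhong (2021). To our knowledge, no minimax rate is available for separated visits and trajectories of unrestricted rank.

We give the exact exponent for analytic trajectories under any regular visit design, in the sense of Section 2.1. Some assumption of this kind is needed, since with a gap even infinitely differentiable trajectories leave the coefficients unidentified. The answer is simplest for polygonal designs in which the lag determines whether a pair of times can occur. Start a planar Brownian motion at zero, and let $\kappa$ be the probability that it reaches half an observed lag before it leaves the ellipse of analyticity. With constant error covariance, the minimax rate is $n^{-\kappa/2}$ up to logarithms. In particular, a study with a fixed nominal spacing owes its information about the error variance to departures from that spacing.

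In one variable, harmonic measure is known to govern the stability of analytic continuation (Trefethen (2020); Grabovsky and Hovsepyan (2021)). Complex analysis has also been used in minimax problems by Ibragimov (2001) and Polyanskiy, Suresh, and Wu (2017). Our problem has two complex variables and a further constraint: the data reveal the diagonal up to an additive constant. A least favorable perturbation must therefore be constant on the diagonal, nearly zero on the design, and a difference of covariances. We construct it with the extension theorem of Ohsawa and Takegoshi (1987).

Section 2 treats identification and estimation, and Section 3 treats prediction. Exponents for particular schedules are computed in Section 4, and limitations are discussed in Section 5. The Appendix contains the assumptions and proofs.

## 2. Estimation Under a General Visit Design

### 2.1. Data and model representation

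Scale time to $I=[-1,1]$. Let $X(t)$ contain $p\ge1$ longitudinal predictors and $Z$ contain $q\ge0$ time-invariant ones. Put $V(t)=(1,Z^{\mathrm T},X(t)^{\mathrm T})^{\mathrm T}$. The model is

$$E\{Y(t)\mid X(t),Z\}=\beta_0(t)+\alpha(t)^{\mathrm T}Z+\beta(t)^{\mathrm T}X(t)=\theta(t)^{\mathrm T}V(t). \tag{2.1}$$

Write $F=(V^{\mathrm T},Y)^{\mathrm T}$ and $M(s,t)=E\{F(s)F(t)^{\mathrm T}\}$. In terms of the blocks of $M$,

$$\theta(t)=M_{VV}(t,t)^{-1}M_{VY}(t,t). \tag{2.2}$$

This is the uncentered form of the representation of Şentürk and Nguyen (2011). We replace their independent visit times by the following visit design.

**(VD)** The $n$ subjects are i.i.d. Subject $i$ has $N_i\le m$ visits at times $T_{ij}\in I$. The schedule has a fixed but otherwise arbitrary law, and is independent of $F_i$. We observe the schedule and $F_{ij}=F_i(T_{ij})+e_{ij}$. Given the schedule and $F_i$, the errors have mean zero, are uncorrelated across visits, and have unknown covariance matrix $\Sigma(T_{ij})$. The coordinates $1$ and $Z$ carry no error.

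Let $\mu(A)$ be the expected number of pairs $j\ne l$ with $(T_{ij},T_{il})\in A$, and let $\nu(A)$ be the expected number of visits in $A$. We assume $\mu\neq0$. Its support $K\subset I^2$, which is symmetric, is the set of observable pairs.

Let $\Lambda_k\geq1$ be the least constant such that

$$\sup_K|P|\le\Lambda_k\|P\|_{L^2(\mu)},\qquad \sup_I|Q|\le\Lambda_k\|Q\|_{L^2(\nu)}$$

for all polynomials $P(s,t)$ and $Q(t)$ of degree at most $k$ in each variable. We call the design *regular* if $\log\Lambda_k=o(k)$. This is the Bernstein–Markov property.

We call the design *polygonal* if $K$ is a finite union of closed nondegenerate triangles and the following mass condition holds. For some $c,c'>0$, every disc of radius $r$ in $K$ has $\mu$-mass at least $cr^{c'}$, and every interval of length $r$ in $I$ has $\nu$-mass at least $cr^{c'}$. Polygonal designs are regular, as are many designs concentrated on curves; see Appendix A.1.

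### 2.2. Identification

Let $(m_k)$ be a positive log-convex sequence with $m_0=1$. Its Denjoy–Carleman class consists of the processes whose mean square derivatives satisfy $\sup_t\{E|F^{(k)}(t)|^2\}^{1/2}\le c^{k+1}m_k$ for some $c$ and all $k$.

**Proposition 1.** *Assume* (VD), *with $M_{VV}(t,t)$ nonsingular for all $t$. Suppose $K$ has interior points and does not meet the diagonal. Then $\theta$ is identified over the class if and only if $\sum_k m_{k-1}/m_k=\infty$. If the sum is finite, identification fails even among Gaussian models with constant diagonal $\Sigma$.*

The classes with a divergent sum are called quasi-analytic. We work with their standard example, the analytic processes. With $C_k$ the Chebyshev polynomials, assume that

$$F(t)=\sum_{k\ge0}\xi_kC_k(t),\qquad (E\xi_{kr}^2)^{1/2}\le Be^{-ak}\quad\text{for every coordinate } r. \tag{2.3}$$

The scores $\xi_k$ may be dependent and the rank may be infinite. The trajectories extend analytically to the open ellipse $D_a\subset\mathbb C$ with foci $\pm1$ and semi-axes $\cosh a$ and $\sinh a$. Every process that is mean square analytic on $I$ satisfies (2.3) for some $a,B>0$.

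Let $\mathcal Q_a$ be the class of models satisfying (2.1), (VD), and Assumptions (A1)–(A3) of the Appendix. These require (2.3), bounded fourth moments, and uniformly nonsingular $M_{VV}(t,t)$. Let $\mathcal P_a\subset\mathcal Q_a$ be the subclass with constant $\Sigma$.

### 2.3. Proposed estimation procedure

Put $k_n=\lceil\log^2n\rceil$. Steps 1–3 are applied separately to each entry of $M$.

1. ***Raw products.*** Let $R_{ijl}$ be the corresponding entry of $F_{ij}F_{il}^{\mathrm T}$. The products with $j=l$ are retained.

2. ***Least squares.*** Regress $R_{ijl}$ on functions $P(T_{ij},T_{il})+\sigma1(j=l)$, where $P(s,t)=\sum_{k,k'\le k_n}b_{kk'}C_k(s)C_{k'}(t)$. Denote the fitted values by $\hat R_{ijl}$.

3. ***Smoothest compatible surface.*** Let $\mathcal C(a')$ be the convex set of pairs $(P,\sigma)$ with $|b_{kk'}|\le e^{-a'(k+k')}\log n$, $|\sigma|\le\log n$, and
$$\frac1n\sum_{i,j,l}\{P(T_{ij},T_{il})+\sigma1(j=l)-\hat R_{ijl}\}^2\le\frac{\log^6n}{n}.$$
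Take the largest $a'\in[0,\log n]$ for which this set is nonempty. Its element of least Euclidean coefficient norm gives the entries of $\hat M$ and $\hat\Sigma$. Use zero if all the sets are empty.

4. ***Plug-in estimator.*** Obtain $\hat\theta(t)$ by substituting $\hat M$ in (2.2). Set it to zero if it is undefined or its norm exceeds $\log n$.

When $\Sigma$ may vary with time, we omit $\sigma$ and the terms with $j=l$.

**Remark 1.** The procedure does not use $a$, $B$, or the law of the schedule. Step 3 is a form of the discrepancy principle for ill-posed problems, and can be carried out by bisection and box-constrained least squares. Fitting the error variance jointly with the surface is also done by Xiao et al. (2018).

### 2.4. Minimax rates

A continuous function on $\Omega_a=D_a\times D_a$ is plurisubharmonic if its restriction to every complex line is subharmonic. Let $\mathcal U_a$ be the set of such functions that take values in $[-1,0]$ and equal $-1$ on $K$. Define

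$$\omega_a(w)=-\sup_{u\in\mathcal U_a}u(w),\qquad \kappa=\sup_{z\in D_a}\omega_a(z,z), \tag{2.4}$$

and put $\omega_a=0$ outside $\Omega_a$. Up to sign, $\omega_a$ is a version of the relative extremal function of $K$ (Klimek (1991)). It takes values in $[0,1]$ and equals one on $K$.

Throughout, $L_n$ denotes a deterministic factor that is $n^{o(1)}$ for regular designs and a power of $\log n$ for polygonal designs. We say that an estimator *attains the minimax rate $r_n$ up to $L_n$* over a class if

$$\sup\Pr(\text{loss}>L_nr_n)\to0
\qquad\text{and}\qquad
\liminf_{n\to\infty}\ \inf\ \sup\Pr(\text{loss}>r_n/L_n)\ge\tfrac12 .$$

The suprema are over the class. The first statement concerns the given estimator, and the infimum in the second is over all estimators.

**Theorem 1.** *Let the design be regular. Over the analytic class $\mathcal P_a$ with constant error covariance, $\hat\theta$ attains the minimax rate $n^{-\kappa/2}$ up to $L_n$ for the loss $\sup_{t\in I}|\hat\theta(t)-\theta(t)|$. The lower bound already holds for $\beta_1(t)$ at any one time, among Gaussian models with independent errors and constant coefficients.*

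**Theorem 2.** *Let the design be regular, and fix $s\ne t$ in $I$.*

(a) *Over the analytic class $\mathcal Q_a$ with time-varying error covariance, $\hat\theta(t)$ attains the minimax rate $n^{-\omega_a(t,t)/2}$ up to $L_n$ in Euclidean loss.*

(b) *Over either $\mathcal P_a$ or $\mathcal Q_a$, the corresponding $\hat M(s,t)$ attains the minimax rate $n^{-\omega_a(s,t)/2}$ up to $L_n$ in Euclidean loss.*

The exponents depend on a regular design only through $K$. The two theorems also show the value of a constant error covariance: it can be learned at the most favorable time and then used at all times. That time need not be real, as Example 4 shows.

**Remark 2.** If $a$ is known, the range of $\sigma$ over $\mathcal C(a)$ is a confidence interval for the corresponding entry of $\Sigma$. By Lemma 2, with probability tending to one uniformly over $\mathcal P_a$, it covers that entry and has length at most $L_nn^{-\kappa/2}$. Computing it does not require $\kappa$.

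## 3. Prediction of Response Trajectories

Suppose a new subject's predictors are measured at distinct times $t_1,\dots,t_N$, with $N\geq1$ and $(t_j,t_l)\in K$ for $j\ne l$. Let $U^*$ collect $1$, $Z^*$, and the $N$ noisy predictor vectors. The best linear predictor of the subject's mean response $\theta(t)^{\mathrm T}V^*(t)$ is $\gamma^{\mathrm T}U^*$, where

$$\gamma=\{E(U^*U^{*\mathrm T})\}^{-1}E\{U^*V^*(t)^{\mathrm T}\}\,\theta(t). \tag{3.1}$$

Under normality, this is the conditional expectation targeted by Şentürk and Nguyen (2011). Define $\hat\gamma$ by substituting $\hat M$, $\hat\Sigma$, and $\hat\theta$, with the convention of Step 4.

**Theorem 3.** *Let the design be regular and let $t\in I\setminus\{t_1,\dots,t_N\}$. Consider the models in $\mathcal P_a$ whose predictor errors have uniformly nonsingular covariance, as in* (A4). *For the loss $|\hat\gamma-\gamma|$, the estimator $\hat\gamma$ attains the minimax rate $n^{-\kappa^*/2}$ up to $L_n$, where*

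$$\kappa^*=\min\{\kappa,\ \omega_a(t,t_1),\dots,\omega_a(t,t_N)\}.$$

Under these assumptions, the loss is equivalent to the root mean square distance between $\hat\gamma^{\mathrm T}U^*$ and $\gamma^{\mathrm T}U^*$ over new subjects. In terms of the exponent, prediction between visits is thus at least as hard as estimation of the coefficients.

## 4. Application to Scheduled Visits

Let $\mathcal E=\{(s-t)/2:(s,t)\in K\}$ be the set of half-lags. Let $h(z)$ be the probability that planar Brownian motion started at $z$ hits $\mathcal E$ before leaving $D_a$.

**Theorem 4.** *For a polygonal design, $0<\kappa\le h(0)$, and $\kappa=1$ if and only if $K$ meets the diagonal. If $(x,-x)\in K$ for every $x\in\mathcal E$, then*

$$\kappa=\omega_a(0,0)=h(0).$$

*The last condition holds whenever membership of $(s,t)\in I^2$ in $K$ depends only on $|s-t|$.*

Below, $\Phi$ is the conformal map of $D_a$ onto the unit disc with $\Phi(0)=0$ and $\Phi'(0)>0$. Classically, $\Phi(z)=\vartheta_1(\arcsin z)/\vartheta_4(\arcsin z)$, where the Jacobi theta functions have nome $e^{-4a}$.

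**Example 1 (minimum gap).** Take a polygonal design with $K=\{(s,t)\in I^2:|s-t|\ge\Delta\}$, where $0<\Delta<2$. Put $x_0=\Phi(\Delta/2)^2$, $x_1=\Phi(1)^2$, and $S(x)=(x_0-x)(x_1-x)(1-x_0x)(1-x_1x)$. Then

$$\kappa=\frac{\int_{-1}^0S(x)^{-1/2}dx}{\int_{-1}^{x_0}S(x)^{-1/2}dx}. \tag{4.1}$$

A five-year gap on a nineteen-year age range corresponds to $\Delta=10/19$. For $a=\log2$, evaluation of (4.1) gives $\kappa\approx0.64$, so the best rate is about $n^{-0.32}$. With independent uniform visit times, the rate over the same class is $n^{-1/2}$ up to logarithms.

**Example 2 (nominal spacing with a tolerance).** Suppose $J+1$ visits are planned, with independent gaps uniform on $[\Delta-d,\Delta+d]$, where $J\Delta<2$. The entry time is independent of the gaps and uniform on a sufficiently long interval around $I$. Only visits in $I$ are recorded. For small $d$, the design is polygonal, with lags in $\bigcup_{j\le J}[j(\Delta-d),j(\Delta+d)]$. As $d\to0$,

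$$\kappa=\frac{2\sum_{j=1}^J\log\{1/\Phi(j\Delta/2)\}+o(1)}{\log(1/d)}. \tag{4.2}$$

Every small positive tolerance gives a polynomial rate, and the exponent tends to zero as adherence becomes exact.

**Example 3 (exact adherence).** If all lags belong to $\{\Delta,\dots,J\Delta\}$, the polynomial $\prod_j\{1-(s-t)^2/(j\Delta)^2\}$ vanishes on $K$ and equals one on the diagonal. Lemma 1(a) gives $\kappa=0$. Moreover, using a small multiple of this polynomial as $\varphi$ in (A.3) gives two models in $\mathcal P_a$ with the same data law and different coefficients.

**Example 4 (an imaginary time).** Let $T_1$ be uniform on $[-1,1/2]$ and $T_2=\pi(T_1)$, where $\pi(z)=(z+1/2)^2$. This two-visit design is regular, and $T_2-T_1\ge1/4$. The polynomial $\{t-\pi(s)\}\{s-\pi(t)\}$ vanishes on $K$ and equals $(z^2+1/4)^2$ at $(z,z)$. By Lemma 1(a), $\omega_a(z,z)=0$ unless $z=\pm \mathrm i/2$.

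Suppose $\sinh a>1/2$. One component of $\{z\in D_a:\pi(z)\in D_a\}$ then contains both $[-1,1/2]$ and the segment from $0$ to $\mathrm i/2$. For $u\in\mathcal U_a$, the function $u(z,\pi(z))$ is subharmonic on that component. It is therefore at most minus the harmonic measure of $[-1,1/2]$ there. Since $\pi(\mathrm i/2)=\mathrm i/2$, we get $\kappa>0$. A constant error variance is estimable at a polynomial rate, although $\omega_a(t,t)=0$ at every real time.

## 5. Discussion

For analytic trajectories and regular designs, the cost of correcting measurement error is determined by the geometry of the observable pairs. Our results give the exponent, but not the exact logarithmic factors or constants. The thresholds in Section 2.3 were chosen for the proofs, and we make no claim about finite sample performance.

Further structure can reduce the cost. Model (2.1) constrains the residual only through the current predictors. If the residual is also uncorrelated with the predictors at other times, other visits can serve as instruments (Griliches and Hausman (1986)). If a predictor has at most $R$ principal components and $K$ contains all pairs from $R+1$ distinct times, its constant error variance is the smallest eigenvalue of the observed covariance matrix at those times. Our lower bounds do not apply to these smaller models.

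## Appendix

### A.1. Details on polynomials and designs

The letter $c$ denotes positive constants that may depend on the design, on $a,B,m,p,q$, and on fixed evaluation times. Both $c$ and $L_n$ may change from line to line.

Let $g(z)=\log|z+(z^2-1)^{1/2}|$, with the branch that makes $g\ge0$. This function is continuous and subharmonic, zero on $I$, and harmonic off $I$. We have

$$D_a=\{g<a\},\qquad |C_k(z)|\le e^{kg(z)},\qquad g(z)\le c\,\mathrm{dist}(z,I)^{1/2}.$$

For $a\le a'<a''$, the distance from $D_{a'}$ to $\partial D_{a''}$ is at least $(a''-a')\sinh a$. A holomorphic function bounded by one on $D_a$ has Chebyshev coefficients bounded by $2e^{-ak}$ (Trefethen (2013, Theorem 8.1)). Applying this in each variable gives the bound $4e^{-a(k+k')}$ on $\Omega_a$.

Polygonal designs satisfy $\Lambda_k\le ck^c$ for $k\geq 1$. Indeed, a triangle is the union of the three parallelograms on which two barycentric coordinates are at most $1/2$. Map such a parallelogram affinely to $I^2$. By Markov's inequality for derivatives of polynomials, $|P|$ is at least half its maximum on a subsquare of side $ck^{-2}$. The corresponding part of $K$ contains a disc of radius $ck^{-2}$, and the mass condition applies.

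The same argument applies to $\nu$. It also applies to $\mu$ when $K$ is a finite union of polynomially parametrized arcs, on each of which $\mu$ dominates a multiple of the image of Lebesgue measure.

### A.2. Assumptions and proofs

Fix $a>0$ and $B\ge3$. Assumption (A4) is used only for Theorem 3.

**(A1)** Expansion (2.3) holds.

**(A2)** Every coordinate of $F(t)$, and of $e_{ij}$ given the schedule, has fourth moment at most $B^4$.

**(A3)** The eigenvalues of $M_{VV}(t,t)$ are at least $1/B$ for all $t\in I$.

**(A4)** The eigenvalues of the block of $\Sigma$ belonging to $X$ are at least $1/B$.

**Proof of Proposition 1.** We use the Denjoy–Carleman theorem (Hörmander (1990, Section 1.3)). If the sum diverges, a function on $I$ with $|f^{(k)}|\le c^{k+1}m_k$ that vanishes on a subinterval is zero. If the sum converges, there are nonzero functions on $\mathbb R$ with such bounds and arbitrarily short support.

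Suppose the sum diverges. Two models with the same data law have the same $M$ almost everywhere for $\mu$. By continuity they agree on $K$, and hence on a rectangle. Applying the theorem in $s$ and then in $t$ shows that they agree on $I^2$. Now (2.2) identifies $\theta$.

Suppose the sum converges. Choose such an $f$ with $\int f^2=1$, supported in an interval shorter than $\min_K|s-t|$. Put $A(t)=\int f(t-x)\,dW(x)$, for a Brownian motion $W$ independent of everything else. This process belongs to the class. Given the schedule, its values at a subject's visits are independent standard normal variables.

Take a Gaussian model in the class with independent errors of variance one and $\beta_1\ne0$. Replace $X_1$ by $X_1+A/\sqrt2$, and halve its error variance. The data law is unchanged, and (2.1) still holds by normality. If $v>0$ is the diagonal entry of $M_{VV}(t,t)^{-1}$ belonging to $X_1$, the new coefficient is $\beta_1(t)/(1+v/2)$. ∎

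**Lemma 1.** (a) *If $f$ is holomorphic on $\Omega_a$, $|f|\le1$, and $|f|\le\varepsilon$ on $K$, where $0<\varepsilon<1$, then $|f(w)|\le\varepsilon^{\omega_a(w)}$ on $\Omega_a$.*

(b) *If $a<b$, then $0\le\omega_b-\omega_a\le1-a/b$ on $\mathbb C^2$.*

**Proof.** Part (a) is the classical two-constants inequality. It holds because $\max\{\log|f|/\log(1/\varepsilon),-1\}$ belongs to $\mathcal U_a$.

For (b), restriction gives $\omega_a\le\omega_b$. The function $v(s,t)=\max\{g(s),g(t)\}/b-1$ belongs to $\mathcal U_b$. Given $u\in\mathcal U_a$ and $x>1-a/b$, define $\tilde u=\max(u-x,v)$ on $\Omega_a$ and $\tilde u=v$ on $\Omega_b\setminus\Omega_a$. Then $\tilde u=v$ on the open set $\{v>-x\}$, which contains $\Omega_b\setminus\Omega_a$. Hence $\tilde u\in\mathcal U_b$, and $\omega_b\le\omega_a+x$ follows. ∎

**Lemma 2.** *Let the design be regular, and write $M$ and $\Sigma$ for one entry of these matrices. With probability tending to one uniformly over $\mathcal P_a$, the set $\mathcal C(a)$ contains a pair $(P^\circ,\Sigma)$, and every $(P,\sigma)\in\mathcal C(a)$ satisfies*

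$$|P(w)-M(w)|\le L_nn^{-\omega_a(w)/2}\quad\text{for all }w\in I^2, \tag{A.1}$$

$$\sup_{t\in I}|P(t,t)+\sigma-M(t,t)-\Sigma|\le L_nn^{-1/2},\qquad|\sigma-\Sigma|\le L_nn^{-\kappa/2}. \tag{A.2}$$

*For the version without diagonal terms, nonemptiness and* (A.1) *hold in the same sense over $\mathcal Q_a$.*

**Proof.** For a pair $f=(\varphi,\delta)$, put

$$\|f\|_n^2=\frac1n\sum_{i,j,l}\{\varphi(T_{ij},T_{il})+\delta1(j=l)\}^2 .$$

Its expectation is $\|f\|^2=\int\varphi^2d\mu+\int\{\varphi(t,t)+\delta\}^2d\nu$.

*Feasibility.* Let $P^\circ$ be the Chebyshev expansion of $M$ truncated at degree $k_n$ in each variable. Its coefficients are bounded by $B^2e^{-a(k+k')}$, and $\sup_{I^2}|P^\circ-M|=O(n^{-1})$.

Given the schedules, $R_{ijl}$ has mean $M(T_{ij},T_{il})+\Sigma1(j=l)$. The covariance matrix of all the products is block diagonal, with operator norm at most $c$ by (A2) and $N_i\le m$. Step 2 projects onto a space of dimension $O(\log^4n)$. The expected squared empirical distance between its fit and $(P^\circ,\Sigma)$ is therefore $O(n^{-1}\log^4n)$. By Markov's inequality, $(P^\circ,\Sigma)\in\mathcal C(a)$ with probability $1-O(\log^{-2}n)$.

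On this event, take any $(P,\sigma)\in\mathcal C(a)$ and set $f=(\varphi,\delta)=(P-P^\circ,\sigma-\Sigma)$. Then $\|f\|_n\le2n^{-1/2}\log^3n$. Also, $f$ lies in the box of pairs whose polynomial coefficients are bounded by $2e^{-a(k+k')}\log n$ and for which $|\delta|\le2\log n$.

*Passage to the population norm.* The box has a $1/n$-net, in the norm $\sup_{I^2}|\varphi|+|\delta|$, with at most $\exp(c\log^5n)$ elements. For a net element $f'$, the quantity $\|f'\|_n^2$ is an average of i.i.d. variables in $[0,c\log^2n]$. If $\|f'\|^2\ge n^{-1}\log^8n$, Chernoff's inequality gives

$$\Pr(\|f'\|_n^2\le\|f'\|^2/2)\le\exp(-c\log^6n).$$

A union bound shows that, with probability tending to one, all the differences $f$ above satisfy $\|f\|\le2n^{-1/2}\log^4n$.

*Passage to the supremum norm.* Truncating $\varphi$ at degree $k^*=\lceil a^{-1}\log n\rceil$ changes it by $O(n^{-1}\log n)$ on $I^2$. The diagonal of the truncated polynomial has degree at most $2k^*$. Put $\psi(z)=\varphi(z,z)+\delta$. By the definition of $\Lambda_k$,

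$$\sup_K|\varphi|+\sup_I|\psi|\le L_nn^{-1/2},\qquad L_n=c\Lambda_{2k^*}\log^4n .$$

This factor has the required order for both regular and polygonal designs.

*Continuation.* Let $a'=a-1/\log n$. The coefficient bounds give $|\varphi|\le c\log^3n$ on $\Omega_{a'}$ and $|\psi|\le c\log^3n$ on $D_{a'}$. Apply Lemma 1(a) to $\varphi/L_n$ on $\Omega_{a'}$. By Lemma 1(b), $n^{-\omega_{a'}/2}\le cn^{-\omega_a/2}$, and (A.1) follows. The bound on $\sup_I|\psi|$ gives the first part of (A.2).

Finally, consider $\psi(s)-\varphi(s,t)$. It is bounded by $L_n$ on $\Omega_{a'}$ and by $L_nn^{-1/2}$ on $K$, and it equals $\delta$ at every $(z,z)$. Hence $|\delta|\le L_nn^{-\omega_{a'}(z,z)/2}$ for every $z\in D_{a'}$. Optimizing over $z$ and using Lemma 1(b) completes (A.2).

For $\mathcal Q_a$, delete the terms with $j=l$, together with $\delta$ and $\psi$. ∎

We next use the theorem of Ohsawa and Takegoshi (1987), in the following form. Let $\Omega\subset\mathbb C^2$ be a bounded convex domain, $v$ a bounded plurisubharmonic function on it, and $A$ a complex line that meets it. There is a holomorphic $f$ on $\Omega$ with $f=1$ on $A\cap\Omega$ and

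$$\int_\Omega|f|^2e^{-v}\le c\int_{A\cap\Omega}e^{-v},$$

where $c$ depends only on a bound for the diameter of $\Omega$. The same holds when $A$ is a point of $\Omega$, with the last integral read as evaluation (see Demailly (1992)).

**Lemma 3.** *There are $\eta=\eta_n\in[1/\log n,1]$ such that, for large $n$ and in each case below, there is a holomorphic $\varphi$ on $\Omega_{a+2\eta}$ that is symmetric, real on $I^2$, bounded by one, and bounded by $n^{-1/2}$ on $K$.*

(i) *$\varphi(z,z)$ is a constant $\delta_n\ge n^{-\kappa/2}/L_n$.*

(ii) *For a given $t\in I$, $\varphi(t,t)\ge n^{-\omega_a(t,t)/2}/L_n$.*

(iii) *For a given off-diagonal $w_0\in I^2$, $\varphi(w_0)\ge n^{-\omega_a(w_0)/2}/L_n$. Moreover, $\varphi$ vanishes on the diagonal and on a given finite symmetric subset of $I^2$ that does not contain $w_0$.*

**Proof.** Let $A$ be the complex diagonal in case (i), and the given point otherwise. Put $\bar\omega=\sup_A\omega_a$. Fix $\eta\in(0,1]$ for now, and write $a_j=a+j\eta$ and $c_1=1+4/a$.

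By Lemma 1(b), for each $w\in A\cap\overline{\Omega}_{a_3}$ some member of $\mathcal U_{a_4}$ exceeds $-\bar\omega-c_1\eta$ at $w$, and hence near $w$. By compactness, the maximum $u\in\mathcal U_{a_4}$ of finitely many of these exceeds $-\bar\omega-c_1\eta$ on all of $A\cap\overline\Omega_{a_3}$. It does not depend on $n$.

Apply the extension theorem on $\Omega_{a_3}$ with $v=u\log n$. We obtain $f$ equal to one on $A\cap\Omega_{a_3}$, with

$$\int_{\Omega_{a_3}}|f|^2n^{-u}\le cn^{\bar\omega+c_1\eta}.$$

Choose $r=r(\eta)>0$ so that balls of radius $r$ centered in $\Omega_{a_2}$ lie in $\Omega_{a_3}$, and so that $u\le-1+\eta$ on those centered in $K$. The sub-mean value inequality for $|f|^2$ on such a ball $\mathbb B$ with center $w$ gives

$$|f(w)|^2\le cr^{-4}n^{\bar\omega+c_1\eta+\sup_{\mathbb B}u}.$$

Put $\delta_n=cr^2n^{-\{\bar\omega+(c_1+1)\eta\}/2}$, with $c$ small. Then $|\delta_nf|\le1$ on $\Omega_{a_2}$ and $|\delta_nf|\le n^{-1/2}$ on $K$.

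For a general design, let $\eta_n\to0$ so slowly that $\eta_n$ and $r(\eta_n)$ eventually exceed $1/\log n$. Then $\delta_n\ge n^{-\bar\omega/2-o(1)}$.

For a polygonal design, $K$ is a finite union of sets $\Psi(I^2)$, with $\Psi$ real, affine, and invertible. Choose $b>0$ with $\Psi(\Omega_b)\subset\Omega_a$ for each of them. Apply the maximum principle on $D_b\setminus I$, first in $s$ with $t\in I$ and then in $t$. This gives

$$u(\Psi(s,t))\le-1+\{g(s)+g(t)\}/b\quad\text{on }\Omega_b.$$

Thus $u(w)\le-1+c\,\mathrm{dist}(w,K)^{1/2}$ near $K$, uniformly in $u$, and we can take $r=c\eta^2$. With $\eta=1/\log n$, we get $\delta_n\ge cn^{-\bar\omega/2}\log^{-4}n$.

In cases (i) and (ii), set

$$\varphi(s,t)=\frac{\delta_n}4\left\{f(s,t)+f(t,s)+\overline{f(\bar s,\bar t)}+\overline{f(\bar t,\bar s)}\right\}.$$

In case (iii), first multiply $f$ by a fixed real polynomial. Choose it to be bounded by one on $\Omega_{a+4}$, positive at $w_0$, and zero on the diagonal, on the given finite set, and at the reflection of $w_0$ in the diagonal. ∎

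**Proof of Theorems 1–3: upper bounds.** The sets $\mathcal C(a')$ decrease in $a'$. On the event of Lemma 2, the element selected in Step 3 therefore lies in $\mathcal C(a)$, and it satisfies (A.1) and, over $\mathcal P_a$, (A.2). This proves the upper bound in Theorem 2(b). It also bounds the error of $\hat M(t,t)$ by $L_nn^{-\omega_a(t,t)/2}$ over $\mathcal Q_a$, and by $L_nn^{-\kappa/2}$ uniformly in $t$ over $\mathcal P_a$.

If the relevant exponent is positive, these errors tend to zero. By (A2) and (A3), the map (2.2) is Lipschitz near the truth, and the bounds for $\hat\theta$ follow. If the exponent is zero, they follow from the truncation in Step 4.

In (3.1), the first matrix consists of entries of $M(t_j,t_l)$ with $(t_j,t_l)\in K$, and of $M(t_j,t_j)+\Sigma$. These are estimated within $L_nn^{-1/2}$. The second matrix consists of entries of $M(t,t_j)$, to which (A.1) applies.

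It remains to check that the first matrix is uniformly nonsingular. Let $x$ multiply $(1,Z^*)$ and let $y$ multiply the noisy measurements. The root mean square of the resulting linear form is at least $B^{-1/2}|y|$ by (A4), and at least $B^{-1/2}|x|-c|y|$ by (A2) and (A3). It is thus at least $c(|x|+|y|)$. The bound for $\hat\gamma$ now follows as for $\hat\theta$. ∎

**Proof of Theorems 1–3: lower bounds.** Take $\varphi$ and $\eta$ from Lemma 3, and let $\varphi_{kk'}$ be the Chebyshev coefficients of $\varphi$. Put

$$\lambda=\frac4{1-e^{-2\eta}},\qquad\tau=\frac1{\lambda^2\log n},\qquad G(s,t)=\lambda\sum_{k\ge0}e^{-2(a+\eta)k}C_k(s)C_k(t).$$

Then $\tau\to0$ and $\tau\ge c\log^{-3}n$.

*Two models.* The real symmetric matrix $(\varphi_{kk'}e^{(a+\eta)(k+k')})$ has entries bounded by $4e^{-\eta(k+k')}$. Its Hilbert–Schmidt norm is therefore at most $\lambda$. Hence $G+\varphi$, like $G$, has a nonnegative definite coefficient matrix.

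On $D_a$ we have $|\tau G(z,z)|\le1/(4\log n)$. Thus $\chi(z)=\{1-\tau G(z,z)\}^{1/2}$ is holomorphic there, real on $I$, and uniformly $1+o(1)$. The $k$th coefficient of $\chi-1$ is $o(1)e^{-ak}$, uniformly in $k$.

For $\iota=0,1$, define model $\iota$ as follows. Let $\zeta$ be standard normal, $Y(t)=\zeta$, and $X_1(t)=\zeta+X^\circ(t)$. Here $X^\circ$ is an independent centered Gaussian process with covariance

$$\chi(s)\chi(t)+\tau G(s,t)+\iota\tau\varphi(s,t). \tag{A.3}$$

Let the remaining predictors be independent standard normal variables, constant in time. Let all measurement errors be independent and normal. They have variance one, except that the error in $X_1$ at time $t$ has variance $1-\iota\tau\varphi(t,t)$.

For large $n$, the $k$th score of $X_1$ has variance at most $3e^{-2ak}$, and (A1)–(A4) hold. By normality, (2.1) holds with

$$\beta_1(t)=\frac1{2+\iota\tau\varphi(t,t)} \tag{A.4}$$

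and all other coefficients zero. Both models belong to $\mathcal Q_a$. In cases (i) and (iii), they belong to $\mathcal P_a$ and have constant coefficients.

*Indistinguishability.* Given the schedule, consider a subject's measurements of $X_1$ and $Y$. They are independent of the other measurements, whose law is the same in both models. They form a centered normal vector of dimension at most $2m$, whose covariance eigenvalues are at least $1/2$.

The two covariance matrices differ only in the entries for $X_1$ at two different visits. There the difference is $\tau\varphi(T_{ij},T_{il})$, which is almost surely at most $\tau n^{-1/2}$ in absolute value. The Kullback–Leibler divergence is therefore at most $c\tau^2/n$ per subject, and the total variation distance between the two sample laws tends to zero. Every estimator consequently errs by at least half the distance between the two targets, with probability at least $1/2-o(1)$, under one of the models.

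*Separation.* By (A.4), case (i) gives Theorem 1 and case (ii) gives Theorem 2(a). Case (iii) changes an entry of $M(w_0)$ by $\tau\varphi(w_0)$, which gives Theorem 2(b).

For Theorem 3, let $\Gamma$ be the covariance matrix of the $N$ noisy measurements of $X_1^*$, and let $v_j=\mathrm{Cov}\{X_1(t_j),X_1(t)\}=2+o(1)$. The corresponding block $\gamma_1$ of $\gamma$ solves $\Gamma\gamma_1=\beta_1(t)v$. Both $\Gamma$ and $\Gamma^{-1}$ are bounded.

If $\kappa^*=\omega_a(t,t_j)$ for some $j$, use case (iii) with $w_0=(t,t_j)$ and the finite set $\{t_1,\dots,t_N\}^2$. Then $\Gamma$ and $\beta_1$ are the same in both models, while $v_j$ changes by at least $n^{-\kappa^*/2}/L_n$.

Otherwise $\kappa<\omega_a(t,t_j)\le1$ for all $j$, and we use case (i). Now $\beta_1$ changes by at least $c\tau\delta_n$. The change in $\Gamma$ is $O(\tau n^{-1/2})$. By Lemma 1(a), the change in $v_j$ is at most $\tau n^{-\omega_a(t,t_j)/2}$. The last two changes are $o(\tau\delta_n)$.

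In either case, $\gamma$ changes by at least $n^{-\kappa^*/2}/L_n$. ∎

**Proof of Theorem 4.** The set $\mathcal E$ is a finite union of nondegenerate closed intervals. Hence $h$ is continuous and superharmonic on $D_a$, harmonic off $\mathcal E$, one on $\mathcal E$, and zero on $\partial D_a$.

Since $D_a$ is convex and symmetric about zero, $(s-t)/2\in D_a$ on $\Omega_a$. Thus $-h\{(s-t)/2\}$ belongs to $\mathcal U_a$, which gives $\kappa\le h(0)$. If $K$ misses the diagonal, then $0\notin\mathcal E$ and $h(0)<1$. If $K$ meets it, then $\kappa=1$ by (2.4).

Next, $K$ contains a rectangle $I_1\times I_2$. Let $h_1$ and $h_2$ be the hitting probabilities of $I_1$ and $I_2$ in $D_a$. The maximum principle in each variable gives $u(s,t)\le-h_1(s)h_2(t)$ for all $u\in\mathcal U_a$. Hence $\kappa>0$.

Under the last hypothesis, $u(z,-z)$ is subharmonic, nonpositive, and equal to $-1$ on $\mathcal E$. It is therefore at most $-h(z)$. This gives $\omega_a(0,0)\ge h(0)$. ∎

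**Proof of (4.1).** The map $\Phi$ is odd and real on the real axis. Hence $h(z)=\tilde h(\Phi(z)^2)$, where $\tilde h$ is the hitting probability of $[x_0,x_1]$ in the unit disc.

The Schwarz–Christoffel integral of $S^{-1/2}$ maps the upper half-plane onto a rectangle whose vertices correspond to $x_0,x_1,1/x_1,1/x_0$. Inversion in the unit circle corresponds to reflection in a midline of that rectangle. The upper half-disc is thus mapped onto a rectangle in which $[x_0,x_1]$ and the semicircle become opposite sides.

Take the affine function equal to one on the first of these sides and zero on the second. Its normal derivative vanishes on the other two sides, so its pullback extends by even reflection to $\tilde h$. On $[-1,x_0]$, therefore, $\tilde h(x)$ is proportional to $\int_{-1}^xS^{-1/2}$. Evaluation at zero gives (4.1). ∎

**Proof of (4.2).** For small $d$, the set $\mathcal E$ consists of $2J$ disjoint intervals, with centers $\pm j\Delta/2$ and lengths $jd$. Average the Green function of $D_a$ over poles distributed uniformly on each interval, and let $v$ be the sum of these $2J$ averages.

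The function $v$ is continuous, harmonic off $\mathcal E$, and zero on $\partial D_a$. On compact sets the Green function is $-\log|z-x|+O(1)$, so $v=\log(1/d)+O(1)$ on $\mathcal E$. By the maximum principle, $h(0)=v(0)/\{\log(1/d)+O(1)\}$. The Green function at $(0,x)$ equals $-\log|\Phi(x)|$, and (4.2) follows. ∎
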